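# Trading Lists for Colors in Uniform Language Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A language learner that outputs $k$ guesses can be replaced by one that outputs a single guess, provided each example carries one of $k$ colors. This is known for identification in the limit and for non-uniform identification. Mehrotra, Saberi, Velegkas, and Yi showed that it fails for *uniform* identification, where one bound on the number of distinct examples must serve every target. We determine the exact price of the replacement in the uniform setting. For all $q,m,k\ge2$, coloring the prefixes of examples with $m$ colors, by a rule that may depend on the collection, can make every countable, uniformly $k$-list identifiable collection over $q$ letters uniformly identifiable if and only if
$$m^{k+1}>q^{k-1}.$$
When the inequality holds, the number of examples grows only polynomially, for fixed $q,m,k$. Our lower bound applies to annotations of any form. It shows that the worst-case price of removing a list of size $k$ is $(k-1)/(k+1)$ letters of annotation per letter of text.

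## 1 Introduction

How much must a teacher write next to each example to spare a learner its second guess? In the model of Gold (1967), an adversary enumerates a target language from a known countable collection, and the learner must eventually name it. Many natural collections cannot be learned in this way (Angluin, 1980). One remedy lets the learner output a *list* of $k$ guesses (Charikar et al., 2025). Another annotates the examples with target-dependent *colors* (Charikar et al., 2026a;b). A *terminal* coloring attaches one color to each example, and a *trace* coloring attaches one to each of its prefixes.

**Lists and colors.** For identification in the limit, colors can replace lists: every $k$-list identifiable collection is identifiable with $k$ colors (Charikar et al., 2026b, Section 2). Mehrotra et al. (2026) study learners that must be correct after a bounded number of distinct examples. When the bound may depend on the target, their Theorem 3.10 shows that $k$ terminal colors again replace a list of size $k$. In both settings, about $\log k$ bits per example are enough.

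**Why is the uniform case different?** The exchange breaks down when the bound must be the same for all targets. In their Proposition 3.11, Mehrotra et al. construct a collection in which two examples always narrow the target down to two candidates, yet no finite terminal palette permits uniform identification. They also ask which collections become uniformly identifiable with a finite trace palette. A trace grows with the length of its example, so their construction leaves two questions unanswered.

- **Q1:** When can a trace coloring with $m$ colors replace a list of size $k$ in uniform identification?
- **Q2:** How far can their lower bound be strengthened? That is, how long must annotations of any form be in order to replace a list?

### 1.1 Our Contributions

Throughout, collections are countable, the alphabet has $q\ge2$ letters, and colorings may depend on the collection. As in Mehrotra et al. (2026), there are no computability requirements. Our main result answers **Q1**, including the case of equality.

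**Informal Theorem 1** (Trace colors; see Theorem 3.1). *For $m,k\ge2$, every uniformly $k$-list identifiable collection is uniformly identifiable with $m$ trace colors if and only if $m^{k+1}>q^{k-1}$.*

Thus $m$ colors replace lists of every size exactly when $m\ge q$. Two trace colors suffice for *non-uniform* identification of every countable collection over every alphabet (Mehrotra et al., 2026, Theorem 3.9). For uniform identification, their power depends on the alphabet:

| Alphabet size $q$ | $2$ | $3$ | $4,\dots,7$ | $\ge 8$ |
|---|---|---|---|---|
| List sizes $k\ge2$ that two trace colors always replace | all | $2,3,4$ | $2$ | none |

For **Q2**, we measure an annotation scheme by its *rate*, the asymptotic number of letters it needs per letter of the example.

**Informal Theorem 2** (Arbitrary annotations; see Theorems 3.2 and 3.4). *For $k\ge2$, some uniformly $k$-list identifiable collection requires rate at least $\frac{k-1}{k+1}$ for uniform identification. Every larger rate suffices for all such collections.*

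So the price rises from a constant number of bits to a constant fraction of the text. The same formula appears if we limit the list learner's examples instead of its guesses.

**Informal Theorem 3** (Few examples; see Theorems 3.3 and 3.4). *For $d\ge2$, consider the collections that are uniformly identifiable from $d$ examples with a list of some fixed finite size. One of them requires rate at least $\frac{d-1}{d+1}$ for uniform identification. Every larger rate suffices for all of them.*

The construction of Mehrotra et al. has $k=d=2$. If its strings are encoded compactly, their count gives a lower bound of $1/3$ on the rate. Our results show that no construction with $k=2$ or $d=2$ forces a higher rate, while the rate approaches $1$ when both parameters are allowed to grow.

**Technical Overview.** Consider $n=p^{k+1}$ strings and many languages that each contain a $1/p$ fraction of them. If these languages are in general position, any $k+1$ share $O(1)$ strings, while a typical pair shares $p^{k-1}=n^{(k-1)/(k+1)}$. With far fewer annotations than this available per string, some pair must be annotated alike on many strings. At the threshold itself, this argument gives only constant agreement. We therefore build $W$ layers of very different sizes that share one budget for their $(k+1)$-wise intersections. At the threshold, their pairwise agreements add up to a quantity that grows with $W$.

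The upper bound must handle collections that are far from general position. Two languages may share infinitely many strings, and shared strings may have almost all their prefixes in common. For each string $x$ we construct a sparse *conflict graph*, whose edges are the pairs of languages that we insist on separating at $x$. We arrange that the remaining shared strings of any pair grow by at most a factor of $q^{(k-1)/(k+1)}$ per level, up to a constant, below every prefix. We then use two kinds of positions in the trace. Random colors eliminate all but boundedly many of the remaining strings, and they thin every conflict graph to bounded out-degree. A small fraction of reserved positions then displays a proper coloring of the thinned graphs.

### 1.2 Further Related Work

**Identification with annotations.** Peng et al. (2026) study identification from computational traces. Charikar et al. (2026b) show that $q+1$ trace colors suffice for identification in the limit, and Charikar et al. (2026a) show that two terminal colors suffice when all languages are infinite. These results do not give uniform bounds on the number of examples. Mehrotra et al. (2026) characterize uniform identification under a *given* coloring, and show that some collections defeat every finite trace palette. Their example for the latter has infinitely many languages with an infinite common part, so it is not uniformly identifiable with any finite list.

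**Extremal combinatorics.** Our lower bounds use the double counting of Kővári et al. (1954), in the form in which Mehrotra et al. apply it to colorings. We apply it to set systems of Conlon (2022), which build on Kollár et al. (1996) and Bukh (2015). Related decomposition problems include splitting sets with few repeated sums into Sidon sets (Alon & Erdős, 1985) and splitting bounded-degree graphs into $C_4$-free graphs (Kang & Perarnau, 2015). Comparing the growth of a tree with the probability of surviving one level is the standard first-moment argument for percolation on trees (see Lyons, 1990).

## 2 Preliminaries

Fix an alphabet $\Sigma$ of size $q\ge2$. A language is a nonempty subset of $\Sigma^*$, and a collection $\mathcal L$ is a countable set of languages. An enumeration of $L$ is an infinite sequence whose set of entries is $L$. We write $u\Sigma^y$ for the set of strings that extend $u$ by exactly $y$ letters, and we put
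$$\alpha_k=\frac{k-1}{k+1}.$$

**Definition 1** (Uniform list identification). *A collection is uniformly $k$-list identifiable with threshold $d$ if some learner, which outputs at most $k$ languages after each example, has the following property. On every enumeration of every target, its output contains the target in all but finitely many rounds, and in every round by which $d$ distinct examples have appeared. The case $k=1$ is uniform identification.*

**Definition 2** (Sparsity). *A collection is $(k,d)$-sparse if any $d$ distinct strings lie together in at most $k$ of its languages. Equivalently, any $k+1$ distinct languages share fewer than $d$ strings.*

Sparsity is preserved when $k$ or $d$ increases.

**Definition 3** (Coloring schemes). *A coloring scheme $c$ assigns an annotation $c_L(x)$ to each $L\in\mathcal L$ and $x\in L$. The learner knows $c$ and sees the pairs $(x,c_L(x))$ for the target $L$. It is a trace scheme with $m$ colors if there are maps $\mathrm{tr}_L:\Sigma^*\to\{1,\dots,m\}$ such that $c_L(x)$ lists the values of $\mathrm{tr}_L$ on the $|x|+1$ prefixes of $x$.*

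Let $M_c(\ell)\ge1$ be the least upper bound on the number of different annotations that a string of length $\ell$ receives. The *rate* of $c$ is $\limsup_\ell \ell^{-1}\log_q M_c(\ell)$. A trace scheme with $m$ colors has $M_c(\ell)\le m^{\ell+1}$. The *agreement set* of two languages is
$$B(L,L')=\{x\in L\cap L': c_L(x)=c_{L'}(x)\}.$$

We use the uniform characterizations of Mehrotra et al. (2026) in the following form.

**Lemma 2.1.** *A collection is uniformly $k$-list identifiable with threshold $d$ if and only if it is $(k,d)$-sparse. Under a coloring scheme, it is uniformly identifiable with threshold $d$ if and only if $|B(L,L')|<d$ for all distinct $L,L'$.*

*Proof.* If $d$ strings lie in $k+1$ languages, they begin an enumeration of each, and no list contains all $k+1$. Conversely, for a sparse collection, output all consistent languages once $d$ distinct examples have appeared. Before that, output the set of observed examples if it belongs to the collection. For the second statement, apply the first with $k=1$ to the sets $\{(x,c_L(x)):x\in L\}$. ∎

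The only other result we need is the following.

**Lemma 2.2** (Conlon, 2022, Section 3). *For every $s\ge2$ there is an integer $t_s\ge1$ such that, for every sufficiently large prime power $p$, a set of size $p^s$ has $p^{4s}$ subsets of size $p^{s-1}$, any $s$ of which share at most $t_s$ points.*

Precisely, for each fixed degree $\Delta$ and large $p$, Conlon constructs $\lfloor p^{(\Delta+1)/(s-1)}/(2\Delta)\rfloor$ graphs of polynomials $\mathbb F_p^{s-1}\to\mathbb F_p$, any $s$ of which share at most $\Delta^{s-1}$ points. Lemma 2.2 is the case $\Delta=4s(s-1)$.

## 3 Our Results

### 3.1 The Threshold for Trace Colorings

Our main result is proved in Appendix A.4 from the bounds in the next two subsections.

**Theorem 3.1** (Lists versus trace colors). *For all $q,m,k\ge2$, the following are equivalent:*

1. *Every uniformly $k$-list identifiable collection over $q$ letters is uniformly identifiable under some trace scheme with $m$ colors.*
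2. *$m^{k+1}>q^{k-1}$.*

*When these hold, a list threshold $d\ge2$ yields a single-guess threshold of at most $d^C$, where $C$ depends only on $q,m,k$.*

The scheme has to depend on the collection (Remark A.5).

### 3.2 Lower Bounds for Arbitrary Annotations

The next two results place no restriction on the form of the annotations. Their proofs appear in Appendix A.1.

**Theorem 3.2** (Fixed list size). *For all $q,k\ge2$, there is a uniformly $k$-list identifiable collection of infinite languages that is not uniformly identifiable under any coloring scheme with*
$$M_c(\ell)=o\big(\ell^{\alpha_k}q^{\alpha_k\ell}\big).$$

The factor $\ell^{\alpha_k}$ settles the case of equality in Theorem 3.1.

**Theorem 3.3** (Fixed number of examples). *For all $q,d\ge2$, there are an integer $k$ and a $(k,d)$-sparse collection of infinite languages that is not uniformly identifiable under any coloring scheme with $M_c(\ell)=o(q^{\alpha_d\ell})$.*

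### 3.3 A Matching Upper Bound with Trace Colorings

Trace schemes match both exponents, although they must color shared prefixes consistently. The proof occupies Appendices A.2 and A.3.

**Theorem 3.4** (Upper bound). *Let $q,m,k,d\ge2$ and $w=\min\{k,d\}$, and let $\nu$ be a real number with $q^{\alpha_w}<\nu\le m$. Every $(k,d)$-sparse collection has a trace scheme with $m$ colors such that*
$$|B(L,L')|<d^C\ \text{ for all }L\ne L',\qquad M_c(\ell)\le d^C\nu^\ell\ \text{ for all }\ell.$$
*Here $C$ depends only on $q,m,k,\nu$.*

Define the *cost* of a collection to be the infimum of the rates of the schemes that make it uniformly identifiable.

**Corollary 3.5.** *For $k\ge2$, the largest cost of a uniformly $k$-list identifiable collection is $\alpha_k$. For $d\ge2$, the largest cost of a collection that is $(k,d)$-sparse for some finite $k$ is $\alpha_d$.*

## 4 Conclusion

In uniform identification, removing a list of size $k$ costs $(k-1)/(k+1)$ letters of annotation per letter of text in the worst case. A palette of $m$ trace colors always suffices exactly when $\log_q m$ exceeds this number. These are worst-case results, and we do not determine the best palette for each individual collection. For a fixed number $d$ of examples and unrestricted list size, we leave open whether $m$ trace colors suffice when $m^{d+1}=q^{d-1}$. It would also be interesting to find the cost of shortening a list from $k$ guesses to $j$, for $1<j<k$.

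## A Full Results and Proofs

### A.1 Proofs of the Lower Bounds

We first isolate the count behind Proposition 3.11 of Mehrotra et al. (2026).

**Lemma A.1.** *Consider finitely many languages and a set $Z$ of $n$ strings, each receiving at most $M$ annotations. Let $E=\sum_L|L\cap Z|$. Then, summing over ordered pairs,*
$$\sum_{L\ne L'}|B(L,L')\cap Z|\ \ge\ \frac{E^2}{nM}-E.$$

*Proof.* Group the $E$ pairs $(L,x)$ with $x\in L\cap Z$ by the value of $(x,c_L(x))$. There are at most $nM$ groups, and a group of size $g$ contributes $g^2-g$ to the sum. Apply Cauchy–Schwarz. ∎

**Encoding.** List $\Sigma^*$ in order of length as $z_1,z_2,\dots$, so that $q^{|z_j|}\le qj$. For each power of two $n$, let $Z(n)=\{z_{2j}:n\le j<2n\}$. These sets are pairwise disjoint, $|Z(n)|=n$, and
$$q^{|x|}\le4qn\qquad\text{for all }x\in Z(n).\tag{1}$$
The shortest length in $Z(n)$ tends to infinity with $n$. In both constructions, we also give each language its own infinite set of odd-indexed strings, disjoint from those of the others. This makes the languages infinite and distinct without changing any intersection.

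*Proof of Theorem 3.2.* Put $s=k+1$ and $\alpha=\alpha_k=(s-2)/s$.

**Part 1 (Construction):** We build one group of languages for each sufficiently large power of two $W$. Let $p_i=2^{W+i}$ for $0\le i\le W$, and let $N=p_0^{4s}$. For each $i$, Lemma 2.2 gives a set $X_i$ of size $p_i^s$ and subsets $F^i_1,\dots,F^i_N$ of size $p_i^{s-1}$, any $s$ of which share at most $t_s$ points.

Split $X_0$ into $W$ equal parts $Y_1,\dots,Y_W$. For $1\le i\le W$, *layer $i$* is the set $Y_i\times X_i$. Its size is
$$n_i=P_i^s/W,\qquad\text{where }P_i=p_0p_i=2^{2W+i}.$$
These sizes are powers of two. They are distinct over all $(W,i)$, because the largest size for $W$ is $2^{3sW}/W$ and the smallest for $2W$ is $2^{s(4W+1)}/(2W)$. We may therefore identify layer $i$ with $Z(n_i)$. Apart from their private strings, the languages of the group are
$$L_a=\bigcup_{i=1}^W\,(F^0_a\cap Y_i)\times F^i_a,\qquad 1\le a\le N.$$

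**Part 2 (Sparsity):** Languages from different groups are disjoint. Consider a string shared by $s$ given languages of one group. Its first coordinate has at most $t_s$ possible values. That coordinate determines the layer, and the second coordinate then has at most $t_s$ values. So the collection is $(k,t_s^2+1)$-sparse, and it is uniformly $k$-list identifiable by Lemma 2.1.

**Part 3 (Agreement):** Fix a scheme as in the statement. There are numbers $\delta_W>0$ tending to $0$ such that each string $x$ in a layer of group $W$ receives at most $\delta_W(|x|q^{|x|})^\alpha$ annotations. For $x$ in layer $i$, (1) gives $|x|\le3+3sW\le4sW$, and hence
$$|x|q^{|x|}\le16sq\,Wn_i=16sq\,P_i^s.$$
Thus $x$ receives at most $M_i=16sq\,\delta_WP_i^{s-2}$ annotations.

Let $e_i=\sum_a|F_a^0\cap Y_i|/(Np_0^{s-1})$, so that $\sum_ie_i=1$. For layer $i$, the quantity $E$ of Lemma A.1 is $E_i=e_iNP_i^{s-1}$. Summing that lemma over the layers and dividing by $N^2$ gives
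$$\max_{a\ne b}|B(L_a,L_b)|\ \ge\ \sum_{i=1}^W\left(\frac{E_i^2}{N^2n_iM_i}-\frac{E_i}{N^2}\right)=\frac{W\sum_ie_i^2}{16sq\,\delta_W}-\sum_ie_i\frac{P_i^{s-1}}N.$$
We have $W\sum_ie_i^2\ge1$ by Cauchy–Schwarz, and $P_i^{s-1}\le p_0^{3s}\le N$. The right side is therefore at least $1/(16sq\,\delta_W)-1$, which is unbounded. By Lemma 2.1, uniform identification fails. ∎

*Proof of Theorem 3.3.* We exchange the roles of points and sets. For each sufficiently large power of two $p$, apply Lemma 2.2 with $s=d$ and keep $n=p^{d+1}$ of the sets. Identify them with the strings of $Z(n)$. For each of the $N=p^d$ points, form the language of those sets that contain it, together with its private strings. The union of these groups is $(t_d,d)$-sparse.

Within one group, $E=np^{d-1}=N^2$. By (1) and the assumption on the scheme, each string of $Z(n)$ receives at most $M=o(n^{\alpha_d})=o(p^{d-1})$ annotations. By Lemma A.1, some two languages agree on at least
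$$\frac{E^2}{N^2nM}-\frac E{N^2}=\frac{p^{d-1}}M-1$$
strings. This is unbounded as $p$ grows, so Lemma 2.1 applies. ∎

### A.2 Construction of the Conflict Graphs

In this subsection and the next, $\mathcal L$ is $(k,d)$-sparse with $k,d\ge2$, and
$$\alpha=\alpha_{\min\{k,d\}},\qquad\lambda=q^\alpha,\qquad A=d^2k^{2k},\qquad\gamma=\frac{\alpha}{2d}.$$
Digraphs have no loops. Two vertices are *adjacent* if an arc joins them in either direction.

The first lemma shows that sets with small higher-order intersections all become small once each point is removed from a few of them.

**Lemma A.2** (Owners). *Let $j\ge1$ be an integer and $n\ge1$ a real number. Consider a finite indexed family of subsets of a set of size at most $n$, any $j+1$ members of which share fewer than $d$ points. One can assign to each point at most $j$ owners, among the members containing it, so that each member contains at most $dj^jn^{j/(j+1)}$ points that it does not own.*

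*Proof.* Let $\sigma=n^{j/(j+1)}$. Start with no owners, and call a point *full* once it has $j$ owners. While some member contains at least $\sigma$ points that are neither full nor owned by it, make it an owner of all those points. There are at most $jn$ ownerships in total. So the process stops, and at most $jn/\sigma$ members own anything.

At the end, fix a member $F$. Fewer than $\sigma$ of the points it contains but does not own are non-full. Each of the others lies in $F$ and in $j$ owners different from $F$. There are at most $(jn/\sigma)^j=j^j\sigma$ choices for these owners, and each choice accounts for at most $d-1$ points. The total is at most $dj^j\sigma$. ∎

**Lemma A.3** (One scale). *Let $\mathcal F\subseteq\mathcal L$ be finite, and let $X$ be a set of $n\ge1$ strings. For each $x\in X$ there is a digraph on $\{L\in\mathcal F:x\in L\}$, with out-degrees at most $An^\alpha$, such that any two distinct languages are non-adjacent vertices in at most $An^\alpha$ of these digraphs.*

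*Proof.* **Case 1 ($k\le d$):** Apply Lemma A.2 with $j=k$ to the sets $L\cap X$, for $L\in\mathcal F$. Let $O(x)$ be the set of owners of $x$, and let $L^\circ$ be the part of $L\cap X$ that $L$ does not own. Then $|L^\circ|\le n_1:=dk^kn^{k/(k+1)}$.

For fixed $L$, any $k$ of the sets $L^\circ\cap L'$, indexed by $L'\in\mathcal F\setminus\{L\}$, share fewer than $d$ points. Apply Lemma A.2 to them, with ground set $L^\circ$ and $j=k-1$. Call the resulting owner sets $O_L(x)$, and put $O_L(x)=\emptyset$ for $x\notin L^\circ$.

In the digraph for $x$, draw arcs from each vertex $L$ to the other members of $O(x)\cup O_L(x)$. Out-degrees are at most $2k-1\le A$. Suppose $L$ and $L'$ are non-adjacent vertices. Then $L\notin O(x)$, so $x\in L^\circ\cap L'$, and also $L'\notin O_L(x)$. The number of such $x$ is at most
$$d(k-1)^{k-1}n_1^{(k-1)/k}\le An^{(k-1)/(k+1)}.$$

**Case 2 ($d<k$):** Let $\rho=n^{1/(d+1)}$, so that $n^\alpha=\rho^{d-1}$. Suppose that $z\ge2d$, that $Y$ is a set of at most $\rho z$ strings, and that $x\in Y$. We claim that at most $k(2\rho)^{d-1}$ languages contain $x$ and at least $z$ strings of $Y$. Indeed, each such language contains at least $(z/2)^{d-1}$ ordered $(d-1)$-tuples of distinct strings of $Y\setminus\{x\}$. There are at most $(\rho z)^{d-1}$ tuples, and each lies together with $x$ in at most $k$ languages.

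Call $L$ *large* if $|L\cap X|\ge2d\rho^d$. In the digraph for $x$, draw arcs from every vertex to every other large vertex. Also draw an arc from each vertex $L$ that is not large to every other vertex $L'$ with $|L\cap L'\cap X|\ge2d\rho^{d-1}$. The claim, applied with $Y=X$ and with $Y=L\cap X$, bounds the out-degrees by $2k(2\rho)^{d-1}\le An^\alpha$. If $L$ and $L'$ are non-adjacent vertices in even one digraph, then neither is large and $|L\cap L'\cap X|<2dn^\alpha\le An^\alpha$. ∎

We now combine all scales. Let $\mathcal L_\ell$ be the set of languages that contain at least $d$ strings of length at most $\ell$. There are at most $q^{2\ell}$ strings of length at most $\ell$, so sparsity gives
$$|\mathcal L_\ell|\le kq^{2d\ell}.\tag{2}$$
For an integer $0\le g\le|x|$, let $T(x,g)$ be the set of strings of length at most $|x|$ that begin with the first $|x|-g$ letters of $x$. It contains $x$ and has size at most $q^{2g}$.

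**Lemma A.4** (All scales). *For each string $x$ there is a digraph $G_x$ on $\{L\in\mathcal L_{|x|}:x\in L\}$ such that the following hold. For distinct $L,L'$, write $R(L,L')$ for the set of $x$ for which they are non-adjacent vertices of $G_x$.*

1. *Every out-degree in $G_x$ is at most $6A\lambda^{|x|}$.*
2. *$|R(L,L')\cap u\Sigma^y|\le A\lambda^y$ for all strings $u$ and all $y\ge0$.*
3. *If $x\in R(L,L')$, then $|R(L,L')\cap T(x,\lfloor\gamma|x|\rfloor)|<d$.*

*Proof.* For every $u$ and $y$, apply Lemma A.3 to $X=u\Sigma^y$ and $\mathcal F=\mathcal L_{|u|+y}$. A string $x$ of length $\ell$ receives one digraph for each of its prefixes, and we take their union. This gives (2) of the lemma, which further arcs cannot spoil. Since $\lambda\ge2^{1/3}$, the out-degrees so far are at most $\sum_{y\le\ell}A\lambda^y\le5A\lambda^\ell$.

Next, add arcs from every vertex to every other vertex that contains at least $d$ strings of $T(x,\lfloor\gamma\ell\rfloor)$. This gives property 3. By sparsity, there are at most $kq^{2d\gamma\ell}=k\lambda^\ell\le A\lambda^\ell$ such vertices, which gives property 1. ∎

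### A.3 Proof of the Upper Bound

*Proof of Theorem 3.4.* Fix the digraphs of Lemma A.4. Put $\mu=\sqrt{\lambda\nu}$ and $\theta=\lambda/\mu$, so that $\lambda<\mu<\nu$ and $\theta<1$. Implied constants depend only on $q,m,k,\nu$. (For fixed $k$, there are only finitely many possible values of $\alpha$.)

**Part 1 (Layout of the trace):** Choose the following parameters in order:

- $J$ is the least integer with $\theta^{J/2}\le q^{-6d}$;
- $a=\lceil\log_m(2J)\rceil$;
- $h$ is the least positive integer with $m^{a+1}\mu^h\le\nu^h$;
- $r=\lceil h\log_m\mu\rceil$.

Then $J=O(d)$ and $h=O(\log d)$. Also $m^{a+r}\le\nu^h\le m^h$, so $a+r\le h$.

The *position* of a prefix is its length. Divide the positions $0,1,2,\dots$ into blocks of $h$. In each block, the first $a$ positions are *reserved*, the next $r$ are *random*, and the rest always receive color $1$. Any scheme with this layout satisfies
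$$M_c(\ell)\le m^{(a+r)(\lfloor\ell/h\rfloor+1)}\le\nu^{\ell+h}\le d^{O(1)}\nu^\ell.$$

For every language $L$ and every string $v$ in a random position, choose $\mathrm{tr}_L(v)$ uniformly and independently. Say that two languages *match* on a set of strings if their random colors coincide on it. Any $h$ consecutive positions include exactly $r$ random ones. Hence two distinct languages match on $y$ consecutive prefixes of a given string with probability at most
$$m^{-r\lfloor y/h\rfloor}\le\mu^{-h\lfloor y/h\rfloor}\le\mu^{h-y}.\tag{3}$$

**Part 2 (Separating adjacent languages):** Let $\ell_0$ be the least multiple of $h$ with
$$\ell_0\ge2h,\qquad2^{\ell_0}\ge8k,\qquad6Aq^{4h}\theta^{\ell_0/2}\le1.$$
Then $\ell_0=O(\log d)$. Consider a string $u$ whose length $\ell\ge\ell_0$ is a multiple of $h$. Let $H_u$ be the union of the digraphs $G_{uv}$ over all $v$ with $h\le|v|<2h$. Its vertices lie in $\mathcal L_{\ell+2h}$. There are fewer than $q^{2h}$ such $v$ and $\lambda<q$, so its out-degrees are at most $6Aq^{4h}\lambda^\ell$.

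An arc of $H_u$ *survives* if its ends match on all proper prefixes of $u$. Given the colors of a vertex $L$, the arcs leaving $L$ survive independently, each with probability $m^{-r\ell/h}\le\mu^{-\ell}$. So at least $J$ of them survive with probability at most
$$(6Aq^{4h}\theta^\ell)^J\le\theta^{J\ell/2}\le q^{-6d\ell}.$$
By inequality (2), the number of pairs $(u,L)$ with $|u|=\ell$ is at most $q^\ell\cdot kq^{2d(\ell+2h)}\le kq^{5d\ell}$. Since $k\sum_{\ell\ge\ell_0}q^{-d\ell}\le1/4$, the following event has probability at least $3/4$:

> **(E1)** In every $H_u$, each vertex has fewer than $J$ surviving outgoing arcs.

Suppose (E1) holds. The surviving arcs of $H_u$ form a finite graph in which every subgraph has average degree at most $2J-2$. This graph has a proper coloring $\chi_u$ with $2J-1\le m^a$ labels, which we regard as words of $a$ colors. We use these words to fill the reserved positions: for $0\le i<a$ and $v\in\Sigma^i$, let $\mathrm{tr}_L(uv)$ be letter $i+1$ of $\chi_u(L)$. Reserved values that are not specified in this way receive color $1$. We claim that
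$$\text{if }|x|\ge\ell_0+h\text{ and }L,L'\text{ are adjacent in }G_x,\text{ then }c_L(x)\ne c_{L'}(x).\tag{4}$$
Indeed, let $u$ be the prefix of $x$ of length $h(\lfloor|x|/h\rfloor-1)\ge\ell_0$. The arc between $L$ and $L'$ belongs to $H_u$. If it does not survive, the traces differ in a random position. If it survives, they display the different words $\chi_u(L)$ and $\chi_u(L')$.

**Part 3 (Bounding the remaining agreement):** Let $D\ge2$ be the least integer with $\theta^{\gamma D/2}\le q^{-5d}$, so that $D=O(d^2)$. Let $y_0\ge\ell_0+h$ be the least integer with
$$\frac{DA\mu^h}{\gamma}\sum_{y>y_0}y\,\theta^{y/2}\le\frac1{2k}.\tag{5}$$
The factor before the sum is $d^{O(1)}$, so $y_0=O(\log d)$. Put $K=d+q^{2y_0}$.

Fix distinct languages $L,L'$ with at least $d$ strings each. Let $b\ge1$ be least with $L,L'\in\mathcal L_b$, and let $R=R(L,L')$. Every string of $R$ has length at least $b$. Call $x\in R$ *bad* if $|x|>y_0$ and the two languages match on all prefixes of $x$.

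For $|x|>y_0$, let $g(x)=\max\{y_0,\lfloor\gamma|x|\rfloor\}$. By Lemma A.4(3) and the size bound on $T$, each such $x\in R$ satisfies $|R\cap T(x,g(x))|\le K$. Call a sequence $x_1,\dots,x_D$ in $R$ *spread* if
$$y_0<|x_1|\le\dots\le|x_D|\qquad\text{and}\qquad x_i\notin T(x_j,g(x_j))\ \text{ for all }i<j.$$
This notion does not depend on the random colors. Any set of $DK$ bad strings contains a spread sequence. To find one, select a longest remaining string $x$ and delete $T(x,g(x))$, do this $D$ times, and reverse the order of selection.

For a spread sequence, let $u_1$ be the empty string. For $j\ge2$, let $u_j$ be the longest prefix of $x_j$ that is a prefix of an earlier $x_i$. Put $y_j=|x_j|-|u_j|$ for $1\le j\le D$. The definition of a spread sequence gives $y_j>g(x_j)$ for $j\ge2$, and $y_1=|x_1|$. In both cases,
$$y_j>y_0\qquad\text{and}\qquad y_j>\gamma|x_j|\ge\gamma b.\tag{6}$$
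The $y_j$ longest prefixes of $x_j$ are not prefixes of any earlier string of the sequence. By independence and (3), all $D$ strings are bad with probability at most $\prod_j\mu^{h-y_j}$.

We sum this bound over spread sequences, one entry at a time. Fix $x_1,\dots,x_{j-1}$ and the value $y_j=y$. By (6), $|x_j|$ has fewer than $y/\gamma$ possible values. Hence there are at most $Dy/\gamma$ choices of $u_j$. For each, Lemma A.4(2) leaves at most $A\lambda^y$ choices of $x_j$. By (5) and (6), the sum of $\mu^{h-y_j}$ over all choices of $x_j$ is at most
$$\sum_{y>\max\{y_0,\gamma b\}}\frac{Dy}\gamma\,A\lambda^y\mu^{h-y}\ \le\ \theta^{\gamma b/2}\cdot\frac{DA\mu^h}\gamma\sum_{y>y_0}y\,\theta^{y/2}\ \le\ \frac{\theta^{\gamma b/2}}{2k}.$$
So the pair has at least $DK$ bad strings with probability at most
$$\left(\frac{\theta^{\gamma b/2}}{2k}\right)^D\le\frac{q^{-5db}}{4k^2}.$$
By inequality (2), at most $k^2q^{4db}$ pairs have a given value of $b$. Since $\frac14\sum_{b\ge1}q^{-db}\le\frac14$, the following event has probability at least $3/4$:

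> **(E2)** Every such pair of languages has fewer than $DK$ bad strings.

**Part 4 (Conclusion):** Fix random colors satisfying both (E1) and (E2), and fill the reserved positions as in Part 2. Consider distinct $L,L'$. If one of them has fewer than $d$ strings, then $|B(L,L')|<d$.

Otherwise, define $b$ as in Part 3. One of the two languages is not in $\mathcal L_{b-1}$, so $B(L,L')$ has fewer than $d$ strings of length less than $b$. It has at most $q^{2y_0}$ strings of length at most $y_0$. For any other $x\in B(L,L')$, both languages are vertices of $G_x$, and they are non-adjacent by (4). So $x\in R(L,L')$, and $x$ is bad because its two traces are equal. Therefore
$$|B(L,L')|<d+q^{2y_0}+DK=(D+1)K\le d^{O(1)}.\qquad∎$$

### A.4 Proofs of the Threshold and the Cost

*Proof of Theorem 3.1.* Condition 2 says that $m>q^{\alpha_k}$.

**Part 1 (Sufficiency):** By Lemma 2.1, a uniformly $k$-list identifiable collection is $(k,d)$-sparse for its threshold $d$, which we may take to be at least $2$. Since $\alpha_{\min\{k,d\}}\le\alpha_k$, Theorem 3.4 applies with $\nu=m$. Lemma 2.1 then gives uniform identification with threshold at most $d^C$.

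**Part 2 (Necessity):** If $m\le q^{\alpha_k}$, every trace scheme with $m$ colors has
$$M_c(\ell)\le mq^{\alpha_k\ell}=o(\ell^{\alpha_k}q^{\alpha_k\ell}).$$
So no such scheme makes the collection of Theorem 3.2 uniformly identifiable. ∎

*Proof of Corollary 3.5.* For the upper bounds, use Lemma 2.1 and Theorem 3.4 with $m=q$, letting $\nu$ decrease to $q^{\alpha_k}$ or to $q^{\alpha_d}$. For the lower bounds, a scheme of rate less than $\alpha$ has $M_c(\ell)=o(q^{\alpha\ell})$, so Theorems 3.2 and 3.3 apply. ∎

**Remark A.5** (Dependence on the collection is necessary). We adapt a pigeonhole argument of Mehrotra et al. (2026). Suppose that every language is given a trace coloring in advance, from one finite palette. Partition $\Sigma^*$ into infinite sets $U_1,U_2,\dots$, and choose $S_j\subset U_j$ of size $j$. There are infinitely many infinite languages between $S_j$ and $U_j$, but only finitely many ways to color the prefixes of the strings in $S_j$. So two of these languages agree on all of $S_j$. Taking one such pair for each $j$ gives a $(2,1)$-sparse collection that is not uniformly identifiable under the preassigned colorings.
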